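\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Relative Pose Estimation with UWB-IO Measurements: The Exact Excitation Condition and Optimal Preplanned Ranging for Swarms with Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers robots in space that recover their relative positions and yaw angles from Ultra Wide Band (UWB) ranges and inertial odometer (IO) displacements, with unaligned frames and no prior bound on the poses. Ze \emph{et al.} proved that an estimator converges exponentially when a data matrix has full rank, which takes at least eight ranges per link. Firstly, we replace full rank by an explicit condition that is necessary and sufficient for the recorded data to determine every relative pose. Under this condition, a new estimator converges globally at any prescribed exponential rate. Secondly, the condition is extended to arbitrary outliers. Thirdly, we optimize the ranging of a whole swarm of $N$ followers on a connected graph whose link $e$ may deliver $s_e$ outliers. If the links with $s_e=0$ contain no cycle, the least number of ranges in a preplanned schedule that localizes every initial configuration is the weight of a minimum spanning tree with link weights $6+2s_e$. Nonholonomic robots attain it on counter-rotating helices, and no centralized estimator can do better. If those links do contain cycles, the optimum is determined to within $N$ ranges.
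\end{abstract}

\section{Introduction}

A swarm that operates without satellite positioning must obtain its relative poses from onboard sensors before it can hold a formation. UWB radios combined with odometry are an inexpensive way to do so. Since a range is a single number, the rest of the pose has to be revealed by motion.

For robots with aligned frames, convergent estimators are known under persistent excitation \cite{Nguyen2020} and, by concurrent learning \cite{Chowdhary2010}, under a rank condition on recorded data \cite{Lu2025}. Ze \emph{et al.} \cite{Ze2024} removed the alignment requirement for nonholonomic robots. Their Theorem~1 gives global exponential convergence of the relative position and yaw whenever a $7\times7$ data matrix is nonsingular, and their cooperative localization and formation theorems rest on it. This hypothesis needs at least eight ranges on each link. Outliers are handled in \cite{Ze2024} by a detector that is evaluated in simulation.

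Other work on the information in ranges falls into three classes. The first counts ranges for poses in general position \cite{Zhou2008,Trawny2010}. In particular, Molina Martel \emph{et al.} \cite{Martel2019} compute position and yaw from six ranges, and generic uniqueness for networks of rigid bodies is characterized in \cite{Connelly2013}. Such results leave exceptional poses: for almost every motion, even seven ranges fail to separate some two poses (Section~\ref{sec:generic}). The second class is local. Nguyen and Xie \cite{Nguyen2023} compute the Fisher information at a given pose and list singular motions. The third class designs paths that make a linear regressor nonsingular \cite{Fu2024}. To our knowledge, these works do not say exactly which motions determine \emph{every} pose, or how many ranges a swarm needs for that guarantee.

The contributions are as follows. First, Theorem~\ref{th:pair} replaces the hypothesis of \cite[Theorem~1]{Ze2024} by a necessary and sufficient one, which allows the data matrix to lose rank two. Global exponential convergence is retained. Second, Theorem~\ref{th:outlier} gives the exact condition for tolerating $s$ outliers of any size, and a maneuver with constant inputs that meets it. Third, Theorem~\ref{th:swarm} finds the optimal number of ranges for the swarm, over all preplanned motions, all choices of links and all estimators, provided that the outlier-free links contain no cycle. With $s\ge1$ outliers per link, the optimum is $(6+2s)N$ on every connected graph. Thus $8N$ ranges, the least that \cite{Ze2024} needs with perfect data, suffice with an outlier on every link. The difficulty lies in the lower bound, because links that are individually ambiguous can resolve one another around cycles.

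Several ideas are borrowed. The linear model for squared ranges is that of \cite{Martel2019,Nguyen2023,Ze2024}. Testing injectivity by intersecting a kernel with a set of differences is standard in phase retrieval \cite{Bandeira2014}. The equivalence of finite and infinitesimal ambiguities is a form of the averaging principle of rigidity theory \cite{Connelly2010}. The cost of two measurements per outlier is familiar from coding and secure estimation \cite{Fawzi2014}, and our selection rule follows \cite{Rousseeuw1984}.

Section~II formulates the problem, Section~III states the results, Section~IV gives examples, and Section~V concludes. The proofs are in the Appendix.

\textbf{Notations:} Horizontal vectors are complex numbers, $\I$ is the imaginary unit, and $\ip{a}{b}=\re(\bar ab)$. Linear maps and dimensions are real. Norms are Euclidean, and $A^+$ is the pseudoinverse of $A$.

\section{Preliminaries and Problem Formulation}

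\subsection{Robot Models}

We use the spatial model of \cite{Ze2024}, in which roll and pitch are known. Robot $0$ is the leader and robots $1,\dots,N$ are followers. In its odometry frame $\mathcal O_i$, robot $i$ has horizontal position $x_i\in\C$, height $z_i$ and heading $\phi_i$, all zero at $t=0$, and
\begin{equation}\label{eq:model}
\dot x_i=V_ie^{\I\phi_i},\qquad \dot z_i=Z_i,\qquad \dot\phi_i=\omega_i .
\end{equation}
The relative pose of robots $i$ and $j$ is a constant $g=(r,q,h)\in\C\times\C\times\R$ with $|r|=1$. Here $r$ encodes the yaw and $(q,h)$ is the initial relative position. We identify $g$ with the coordinate change $(x,z)\mapsto(rx-q,z-h)$ from $\mathcal O_j$ to $\mathcal O_i$.

\subsection{UWB Measurement and Communication Topology}

The pairs of robots that can range and communicate are the \emph{links} of a connected undirected simple graph $\mathcal G$. A \emph{sample} on link $\{i,j\}$ at time $t_k$ consists of $\alpha_k=x_i(t_k)$, $\beta_k=x_j(t_k)$ and $\zeta_k=z_i(t_k)-z_j(t_k)$. Its true range $d_k$ satisfies
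\begin{equation}\label{eq:range}
d_k^2=|q+\alpha_k-r\beta_k|^2+(h+\zeta_k)^2 .
\end{equation}
Each link $e$ has a known integer budget $s_e\ge0$. Up to $s_e$ of its readings may be \emph{outliers}, whose indices and values are arbitrary.

\subsection{Localization Objective}

A \emph{configuration} lists the poses of all followers relative to the leader. A \emph{schedule} assigns a finite, possibly empty, list of samples to each link before any range is read. It is \emph{localizing} if no two distinct configurations can produce the same readings, when all readings are exact except for the permitted outliers. We seek localizing schedules with the fewest ranges, together with estimators that are stable under noise. Two known results will be used.

\begin{lemma}[Borsuk--Ulam, see \cite{Matousek2003}]\label{lem:bu}
If $0\le k<D$, every continuous odd map from a sphere centered at the origin of $\R^D$ to $\R^k$ has a zero.
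\end{lemma}

A \emph{matching cut} of a multigraph is a partition of its vertices into two nonempty sets such that no two crossing edges share a vertex.

\begin{lemma}[Farley and Proskurowski \cite{Farley1984}, see {\cite[Theorem~1]{Bonsma2005}}]\label{lem:fp}
A multigraph with $n$ vertices and no matching cut has at least $3(n-1)/2$ edges.
\end{lemma}

\section{Methods}

We first describe the possible ambiguities of one link. We then design estimators for a link, without and with outliers, and finally treat the swarm.

\subsection{Problem Formulation of Relative Localization}

Fix a link with $m\ge1$ samples. For $\xi=(u,v,w,\delta,z)\in\C^3\times\R^2\cong\R^8$, define the $m\times8$ matrix $L$ by
\begin{equation}\label{eq:L}
(L\xi)_k=-\ip{u}{\alpha_k\bar\beta_k}+\ip{v}{\alpha_k}-\ip{w}{\beta_k}+\delta\zeta_k+z,
\end{equation}
and put
\[
X(g)=\big(r,\ q,\ \bar rq,\ h,\ \tfrac12(|q|^2+h^2)\big).
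\]
From a reading $\tilde d_k$, form $y_k=\frac12(\tilde d_k^2-|\alpha_k|^2-|\beta_k|^2-\zeta_k^2)$. Expanding \eqref{eq:range} gives
\begin{equation}\label{eq:reg}
y=LX(g)+\nu,\qquad \nu_k=\tfrac12(\tilde d_k^2-d_k^2).
\end{equation}
The error $\nu$ also accounts for any difference between the true displacements and those used in $L$.

Let $K=\ker L$, which depends only on the odometry. Two poses give the same ranges exactly when $X(g)-X(g')\in K$. To describe these differences, define the cubic form
\[
c(\xi)=\re(\bar vuw)-|u|^2z,
\]
and let $\Sigma$ be the set of vectors that satisfy one of the following conditions:
\begin{itemize}
\item[(S1)] $u\ne0$ and $\delta\ne0$;
\item[(S2)] $u\ne0$, $\delta=0$ and $c(\xi)=0$;
\item[(S3)] $u=0$, $|v|=|w|$ and $(v,\delta)\ne0$.
\end{itemize}
The set $\Sigma$ is invariant under nonzero real scaling.

\begin{lemma}\label{lem:cone}
Every nonzero difference $X(g)-X(g')$, and every nonzero tangent vector to the image of $X$, lies in $\Sigma$. Conversely, for each $\xi\in\Sigma$ there is a continuous curve of poses $g(\lambda)$, defined for $|\lambda u|\le1$ and smooth near $0$, with
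\begin{equation}\label{eq:curve}
X(g(\lambda))-X(g(-\lambda))=2\lambda\xi .
\end{equation}
In case (S2), the two poses $g(\pm1/|u|)$ have opposite $r$ and equal $h$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cone}.\end{proof}

\subsection{Relative Localization to Neighboring Robot}

The following condition replaces full rank.

\begin{assumption}\label{as:exact}
The kernel $K$ has one of two types.

Type I: every nonzero $\xi\in K$ has $u=0$ and $|v|\ne|w|$. This includes $K=\{0\}$.

Type II: $\delta=0$ on $K$, and either $K=\R\kappa$ with $c(\kappa)\ne0$, or $K=\R\kappa\oplus\R\kappa_0$, where $\kappa_0$ has $u=0$ and $|v|\ne|w|$, and $c(\kappa+\lambda\kappa_0)\ne0$ for all $\lambda\in\R$.
\end{assumption}

Given a basis of $K$, one only has to test whether a quadratic form is definite, or whether a polynomial of degree at most two has a real root.

The estimator has two parts. The first is a preconditioned update on the recorded data, with gain $\gamma\in(0,1]$:
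\begin{equation}\label{eq:update}
Y(n+1)=Y(n)-\gamma L^+\big(LY(n)-y\big).
\end{equation}
It learns $X(g)$ only modulo $K$. The second part recovers what is missing. Let $P=L^+L$ be the orthogonal projector onto $K^\perp$, and set
\[
E(r)=(r,0,0,0,0),\quad A(r)(q,h,z)=(0,q,\bar rq,h,z).
\]
Let $p(r,Y)$ be the $(q,h)$ part of $(PA(r))^+P(Y-E(r))$. Define
\begin{equation}\label{eq:decoder}
\begin{aligned}
\hat r&\in\arg\min_{|r|=1}\big\|P\big(X(r,p(r,Y))-Y\big)\big\|^2,\\
\mathcal D(Y)&=(\hat r,p(\hat r,Y)),\qquad \hat g(n)=\mathcal D(Y(n)).
\end{aligned}
\end{equation}
Under Assumption~\ref{as:exact}, $PA(r)$ is injective for every $r=e^{\I\theta}$, as shown in the proof below. The cost in \eqref{eq:decoder} is then a smooth function on the circle, rational in $\tan(\theta/2)$ with degree bounded independently of $m$. Its global minimum is found by univariate root finding and a comparison with $r=-1$.

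\begin{theorem}\label{th:pair}
For the samples of a link, the following are equivalent:
\begin{itemize}
\item[(a)] Assumption~\ref{as:exact} holds;
\item[(b)] distinct poses always give distinct range vectors;
\item[(c)] the Jacobian of $(d_1^2,\dots,d_m^2)$ has rank four at every pose.
\end{itemize}
These conditions imply $\dim K\le2$, so $m\ge6$. If they hold, then for each $R>0$ there is a constant $C$, depending only on $R$ and the samples, such that
\begin{equation}\label{eq:bound}
\|\hat g(n)-g\|\le C\big((1-\gamma)^n\|Y(0)-X(g)\|+\|\nu\|\big)
\end{equation}
for all poses with $\|(q,h)\|\le R$, all $Y(0)$, all $\nu$ and all $n\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

\begin{remark}
The estimator does not use $R$. With exact data it therefore converges exponentially for every pose and every initial estimate, and $\gamma=1$ gives the pose in one step. If Assumption~\ref{as:exact} fails, then by (b) no estimator based on these samples converges for every pose.
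\end{remark}

\begin{remark}
Up to scaling and ordering, the regressors of \cite{Ze2024} are differences of rows of $L$ with the last column removed. Their full-rank assumption thus implies $K=\{0\}$, in which case $Y(n)$ itself converges to $X(g)$ for exact data. In every other case of Assumption~\ref{as:exact}, their data matrix is singular, and their learning rate, which is proportional to its least eigenvalue, is zero.
\end{remark}

\subsection{Relative Localization with Outliers}

Let the link have budget $s$ and $m>2s$ samples. For each subset $B$ of $m-2s$ samples, let $\hat g_B$ be the estimate $\hat g(1)$ computed from $B$ with $\gamma=1$. Its \emph{score} is the $(m-s)$-th smallest of the $m$ residuals $|y_k-(LX(\hat g_B))_k|$. The robust estimate $\hat g$ is a candidate of least score. For $m=6+2s$ there are $\binom m6$ candidates.

We say that robots $i$ and $j$ perform a \emph{helical maneuver} if their inputs in \eqref{eq:model} are constant, $V_i,V_j>0$, and
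\begin{equation}\label{eq:helix}
\omega_j=-\omega_i\ne0,\qquad V_i\ne V_j,\qquad Z_i\ne Z_j .
\end{equation}

\begin{theorem}\label{th:outlier}
The samples of a link determine every pose despite $s$ outliers if and only if $m>2s$ and every subset of $m-2s$ samples satisfies Assumption~\ref{as:exact}. In that case, for each $R$ there is a $C$ such that $\|\hat g-g\|\le C\varepsilon$ whenever $\|(q,h)\|\le R$, $0\le\varepsilon\le1$, and $|\nu_k|\le\varepsilon$ for all but $s$ indices. In a helical maneuver, any $6+2s$ distinct sampling times in $[0,2\pi/|\omega_i|)$ satisfy the condition.
\end{theorem}
\begin{proof}See Appendix~\ref{app:outlier}.\end{proof}

\subsection{Relative Localization to Leader Robot}

Define
\[
M^*=\min_{T}\sum_{e\in T}(6+2s_e),
\]
where $T$ runs over the spanning trees of $\mathcal G$. Root a minimizing tree at the leader. Choose two triples of inputs related by \eqref{eq:helix}, and give one to the robots of even depth and the other to those of odd depth. During one revolution, each tree link $e$ takes $6+2s_e$ ranges at distinct times. Each follower computes the robust estimate of its pose relative to its parent, and composes it with the parent's estimate relative to the leader. We call this the \emph{tree schedule}. The composition takes as many communication rounds as the depth of the tree.

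Another schedule might spread fewer ranges over more links and rely on cycles. The next lemma limits the possible saving to two ranges per independent cycle.

\begin{lemma}\label{lem:count}
Suppose that a schedule with $M'$ ranges is localizing when there are no outliers. Then the links that carry ranges connect all robots. If their number is $N+\chi$, then
\[
M'\ge6N-\min\{N,2\chi\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

Let $\chi_0$ be the number of independent cycles formed by the links with $s_e=0$, that is, the number of these links outside a maximal forest of them.

\begin{theorem}\label{th:swarm}
Let $\mathcal G$ be connected, with arbitrary budgets $s_e$.
\begin{itemize}
\item[(a)] The tree schedule is localizing and uses $M^*$ ranges. If the readings other than the outliers have $|\nu_k|\le\varepsilon\le1$, every follower obtains its pose relative to the leader with error at most $C\varepsilon$, where $C$ is uniform on bounded sets of configurations.
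\item[(b)] Every localizing schedule uses at least
\[
M^*-\min\{N,2\chi_0\}
\]
ranges. In particular, if the links with $s_e=0$ contain no cycle, the minimum is exactly $M^*$.
\item[(c)] If $s_e\ge2$ for all $e$, then in every localizing schedule with $M^*$ ranges, the links that carry ranges form a minimizing spanning tree.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:swarm}.\end{proof}

\begin{remark}
The lower bound allows arbitrary displacements and centralized processing. It does not cover motions chosen in response to earlier readings, or poses known to lie in a given bounded set. When $\chi_0>0$, we do not determine the exact optimum. For example, with no outliers at all, it is $6N$ on a tree and lies between $5N$ and $6N$ on a general connected graph.
\end{remark}

\subsection{Distributed Formation Tracking}

Suppose that the odometry is exact, that outliers are the only ranging errors, and that the leader's odometry is relayed to the followers as in \cite{Ze2024}. By Theorem~\ref{th:swarm}(a) with $\varepsilon=0$, each follower knows its frame transformation exactly after a finite time. From then on, it knows its current pose relative to the leader. Any tracking law that achieves the formation from every initial state with exact relative poses therefore achieves it here, under that law's own conditions on the leader. The cascade design of \cite{Panteley1998} is a standard choice for a persistently turning leader. We claim no new tracking law.

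\section{Examples}

The following examples are analytic. No experiments are reported.

\subsection{Unplanned Motion}\label{sec:generic}

The eight coefficients in \eqref{eq:L} are linearly independent polynomials in $(\alpha_k,\beta_k,\zeta_k)$. Hence, for almost every list of seven samples, all $7\times7$ minors of $L$ are nonzero. These minors are, up to sign, the coordinates of a vector spanning $K$, so that vector satisfies (S1). By Lemma~\ref{lem:cone}, two distinct poses give the same seven ranges. A guarantee for every pose with fewer than eight ranges thus needs special motion.

\subsection{Resonant Circles}

In \cite{Ze2024}, data are collected on horizontal circles with nonzero constant turn rates. Suppose that $\omega_i/\omega_j\in\{\frac12,1,2\}$. Then $e^{\I(\omega_i-\omega_j)t}$ equals $e^{-\I\omega_it}$, $1$ or $e^{\I\omega_jt}$, respectively. So $\alpha\bar\beta$ is a real affine function of $(\alpha,\beta)$ along the motion, and $u$ takes every complex value on $K$. Assumption~\ref{as:exact} then fails, whatever the vertical motion and the number of samples.

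\subsection{A Kernel of Type II}

Take five samples with $\zeta=0$ and with $(\alpha,\beta)$ equal to
\[
(0,0),\ (2+2\I,1),\ (-2+2\I,-1),\ (4+8\I,2),\ (-2\I,2\I),
\]
and a sixth with $\alpha=\beta=0$ and $\zeta=1$. Then $K$ is spanned by $\kappa=(1,\I,\I,0,0)$ and $\kappa_0=(0,1,2,0,0)$, and $c(\kappa+\lambda\kappa_0)=1+2\lambda^2$. The linear equations \eqref{eq:reg} alone determine neither $r$ nor $q$, yet \eqref{eq:decoder} recovers every pose.

\section{Conclusion}

We have characterized the recorded motions from which ranges determine every relative position and yaw, with or without outliers, and have given stable estimators for all of them. For preplanned schedules on graphs whose outlier-free links contain no cycle, helical maneuvers along a minimum spanning tree localize the swarm with the fewest possible ranges. It remains open whether cycles of outlier-free links can save any range.

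\appendices
\section{Theoretical Analysis}

\subsection{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

Any two poses can be written as $(\rho e^{\pm\I\psi},q_0\pm v,h_0\pm\delta)$ with $|\rho|=1$. Half the difference of their images under $X$ is $\xi=(u,v,w,\delta,z)$, where
\begin{equation}\label{eq:secant}
\begin{gathered}
u=\I\rho\sin\psi,\qquad w=\bar\rho v\cos\psi+\bar uq_0,\\
z=\ip{q_0}{v}+h_0\delta .
\end{gathered}
\end{equation}
Since $u\bar\rho$ is imaginary, $\re(\bar vuw)=|u|^2\ip{q_0}{v}$. Therefore
\begin{equation}\label{eq:cval}
c(\xi)=-|u|^2h_0\delta .
\end{equation}
If $u\ne0$, this gives (S1) or (S2). If $u=0$, the two yaws agree and $|v|=|w|$, so distinct poses give (S3). A tangent vector at $(\rho,q_0,h_0)$ has the form \eqref{eq:secant} with $\sin\psi$ replaced by the yaw rate and $\cos\psi$ by $1$, and the same argument applies.

Conversely, let $\xi\in\Sigma$. In case (S3), choose $\rho$ of modulus one with $w=\bar\rho v$, and choose $(q_0,h_0)$ with $\ip{q_0}{v}+h_0\delta=z$. Then $g(\lambda)=(\rho,q_0+\lambda v,h_0+\lambda\delta)$ satisfies \eqref{eq:curve}.

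If $u\ne0$, put
\[
\rho=-\frac{\I u}{|u|},\quad \psi=\arcsin(\lambda|u|),\quad q_0=\frac{w-\bar\rho v\cos\psi}{\bar u}.
\]
Put $h_0=-c(\xi)/(|u|^2\delta)$ in case (S1) and $h_0=0$ in case (S2), and let $g(\lambda)=(\rho e^{\I\psi},q_0+\lambda v,h_0+\lambda\delta)$. Here $\psi$ is odd in $\lambda$ and $q_0$ is even. By \eqref{eq:secant}, the vector $\frac12(X(g(\lambda))-X(g(-\lambda)))$ agrees with $\lambda\xi$ in its first four components. By \eqref{eq:cval}, the form $c$ takes the value $\lambda^3c(\xi)$ on both vectors. For $\lambda\ne0$, their last components therefore agree as well, which proves \eqref{eq:curve}. In case (S2), the poses $g(\pm1/|u|)$ have $r=\pm\I\rho$ and $h=0$.

\subsection{Proof of Theorem~\ref{th:pair}}\label{app:pair}

Differentiating \eqref{eq:curve} at $\lambda=0$ shows that every element of $\Sigma$ is a tangent vector. Since $X$ is a smooth embedding, Lemma~\ref{lem:cone} shows that (b) and (c) are each equivalent to
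\begin{equation}\label{eq:avoid}
K\cap\Sigma=\emptyset .
\end{equation}

\emph{Step 1: \eqref{eq:avoid} is equivalent to (a).}
Since $c$ is homogeneous, and $c(\xi)\ne0$ implies $u\ne0$, kernels of both types avoid $\Sigma$.

For the converse, eliminate $z$ by means of $(L\xi)_1=0$. For $\xi\in K$ with $\delta=0$, this gives
\begin{equation}\label{eq:factor}
c(\xi)=\re\big(\overline{(v-u\beta_1)}\;u\;(w+\bar u\alpha_1)\big).
\end{equation}
Assume \eqref{eq:avoid}, and let $K_0=\{\xi\in K:u=0\}$. If $\xi\in K_0$ has $|v|=|w|$, it avoids (S3) only if $v=w=0$ and $\delta=0$, and then $L\xi=0$ forces $z=0$. So the quadratic form $|v|^2-|w|^2$ has no nontrivial zero on $K_0$, and is definite there. Hence one of the maps $\xi\mapsto v$ and $\xi\mapsto w$ is injective on $K_0$, and $\dim K_0\le2$. If $K=K_0$, the kernel has Type~I.

Let $K\ne K_0$. Since (S1) is avoided, $K$ is the union of $K_0$ and $K\cap\{\delta=0\}$. A vector space is not a union of two proper subspaces, so $\delta=0$ on $K$. Since (S2) is avoided, $c\ne0$ on $K\setminus K_0$.

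If $\dim K/K_0=2$, take a plane in $K$ complementary to $K_0$. The odd function $c$ has a zero on its unit circle, a contradiction. Thus $K=\R\kappa\oplus K_0$ for some $\kappa$.

If $\dim K_0=2$, then $v$ or $w$ maps $K_0$ onto $\C$. Some element of $\kappa+K_0$ then has $v=u\beta_1$ or $w=-\bar u\alpha_1$, and $c$ vanishes there by \eqref{eq:factor}. This is again a contradiction. So $\dim K_0\le1$, and the kernel has Type~II. In both types, $\dim K\le2$.

\emph{Step 2: a stability estimate.}
Assume \eqref{eq:avoid} from now on. For each compact set $Q$ of poses there is a $C_Q$ such that
\begin{equation}\label{eq:lip}
\|g-g'\|\le C_Q\|P(X(g)-X(g'))\|,\qquad g,g'\in Q .
\end{equation}
Indeed, $\|g-g'\|\le\|X(g)-X(g')\|$. If \eqref{eq:lip} failed, there would be convergent sequences $g_n\ne g_n'$ in $Q$ for which the normalized differences $X(g_n)-X(g'_n)$ converge to a unit vector in $K$. If the two limits of the poses differ, this vector is a multiple of a nonzero difference. If they coincide, it is a tangent vector. Either way it lies in $\Sigma$, contrary to \eqref{eq:avoid}. As $L$ and $P$ have the same kernel, \eqref{eq:lip} also holds with $L$ in place of $P$, for another constant.

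\emph{Step 3: the map $\mathcal D$.}
Suppose that $A(r)(q,h,z)\in K$. Avoidance of (S3) gives $(q,h)=0$, and then $z=0$. So $PA(r)$ is injective for every $r$. Its pseudoinverse is continuous in $r$, and has norm at most some $\Lambda$ on the circle.

Let $g=(r,q,h)$ with $\|(q,h)\|\le R$, and put $\varepsilon=\|P(Y-X(g))\|$. The constants below depend only on $R$ and the samples. Since
\[
X(g)=E(r)+A(r)\big(q,h,\tfrac12(|q|^2+h^2)\big),
\]
we have, for every $r'$ on the circle,
\begin{align}
\|p(r,Y)-(q,h)\|&\le\Lambda\varepsilon,\label{eq:p1}\\
\|p(r',Y)\|&\le\Lambda(\varepsilon+\|X(g)\|+1).\label{eq:p2}
\end{align}
We claim that $\|\mathcal D(Y)-g\|\le C\varepsilon$. For $\varepsilon\ge1$, this follows from \eqref{eq:p2}. For $\varepsilon\le1$, \eqref{eq:p2} places $g$ and all candidates $(r',p(r',Y))$ in a fixed compact set, on which $X$ is Lipschitz. By \eqref{eq:p1}, the norm in \eqref{eq:decoder} is at most $C_1\varepsilon$ at the true yaw $r$, and hence also at $\hat r$. Therefore
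\[
\|P(X(\mathcal D(Y))-X(g))\|\le(C_1+1)\varepsilon,
\]
and \eqref{eq:lip} proves the claim.

\emph{Step 4: convergence.}
Let $\tilde Y(n)=P(Y(n)-X(g))$. By \eqref{eq:reg} and \eqref{eq:update},
\[
\tilde Y(n+1)=(1-\gamma)\tilde Y(n)+\gamma L^+\nu .
\]
Thus $\|\tilde Y(n)\|\le(1-\gamma)^n\|\tilde Y(0)\|+\|L^+\nu\|$, and Step~3 gives \eqref{eq:bound}.

\subsection{Proof of Theorem~\ref{th:outlier}}\label{app:outlier}

If the condition fails, two distinct poses give range vectors that differ in at most $2s$ entries. This is trivial for $m\le2s$, and follows from Theorem~\ref{th:pair} otherwise. Split these entries into two groups of size at most $s$. Report the ranges of the first pose on one group, those of the second pose on the other, and the common values elsewhere. These readings are consistent with both poses.

Now assume the condition, and call a sample \emph{clean} if $|\nu_k|\le\varepsilon$. There are at least $m-s$ clean samples. For a clean subset $B$, Theorem~\ref{th:pair} gives $\|\hat g_B-g\|\le C_1\varepsilon$. Since $X$ is Lipschitz on bounded sets, the residuals of $\hat g_B$ on all clean samples are at most $C_2\varepsilon$. The least score is therefore at most $C_2\varepsilon$.

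So $\hat g$ has residual at most $C_2\varepsilon$ on $m-s$ samples. These include a clean subset $B'$ of size $m-2s$, on which
\[
|(L(X(\hat g)-X(g)))_k|\le(C_2+1)\varepsilon .
\]
By \eqref{eq:range}, any one of these inequalities confines $\hat g$ to a compact set that depends only on $R$ and the samples. Applying \eqref{eq:lip} to the samples in $B'$ gives $\|\hat g-g\|\le C\varepsilon$. There are finitely many subsets, so the constants can be chosen uniformly. The case $\varepsilon=0$ shows that the pose is determined.

In a helical maneuver, put $a=V_j/V_i$, so that $a>0$ and $a\ne1$. Integrating \eqref{eq:model} gives
\[
\alpha=\frac{V_i}{\I\omega_i}(e^{\I\omega_it}-1),\quad\beta=a\bar\alpha,\quad\zeta=(Z_i-Z_j)t .
\]
Hence $(L\xi)_k=F(t_k)$, where
\[
F(t)=-a\ip{u}{\alpha^2}+\ip{v-a\bar w}{\alpha}+\delta(Z_i-Z_j)t+z .
\]
Suppose that $F$ vanishes at six distinct times in $[0,2\pi/|\omega_i|)$. By Rolle's theorem, $F'$ has five zeros in this interval. But $F'$ is a trigonometric polynomial of degree at most two in $\omega_it$, so $F'\equiv0$, and then $F\equiv0$. The term linear in $t$ gives $\delta=0$. The second harmonic gives $u=0$, the first then gives $v=a\bar w$, and finally $z=0$. If $\xi\ne0$, then $w\ne0$ and $|v|=a|w|\ne|w|$. Thus any six of the samples have a kernel of Type~I.

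\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Only links that carry ranges are considered here. They connect all robots, since otherwise a component without the leader could be moved freely. Call a link \emph{heavy} if it carries at least five ranges, and \emph{light} otherwise. The \emph{clusters} are the components of the graph formed by all robots and the heavy links. Let their number be $x+1$, so that $x\le N$. It suffices to prove that $M'\ge6N-x$ and $x\le2\chi$.

\emph{Step 1: $M'\ge6N-x$.}
Take a spanning tree $T$ that contains a spanning tree of heavy links in each cluster. It has $N-x$ heavy and $x$ light links. For each $e\in T$ we choose a continuous family of relative poses $g_e(\lambda)$, with $\lambda$ in a small ball about $0$ in $\R^{D_e}$, and we mark $a_e$ ranges of $e$. We require that $g_e(\lambda)\ne g_e(-\lambda)$ for $\lambda\ne0$, and that each marked range is an even function of $\lambda$.
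\begin{itemize}
\item If $e$ has at least six ranges, fix any pose and take $(D_e,a_e)=(0,6)$.
\item If $e$ has five ranges, its kernel has dimension at least three, so \eqref{eq:avoid} fails. Lemma~\ref{lem:cone}, applied to an element of $K\cap\Sigma$, gives a family with $(D_e,a_e)=(1,5)$.
\item If $e$ is light, take $r=e^{\I\lambda_1}$, $q=r\beta_1-\alpha_1+\lambda_2+\I\lambda_3$ and $h=\lambda_4-\zeta_1$. This family is injective near $0$, and $d_1^2=\lambda_2^2+\lambda_3^2+\lambda_4^2$. So $(D_e,a_e)=(4,1)$.
\end{itemize}
Put $D=\sum_{e\in T}D_e$ and $a=\sum_{e\in T}a_e$. Then $D+a=6N-x$ and $a\le M'$.

Relative poses on a spanning tree can be prescribed independently, and they determine the configuration continuously. The families thus combine into a family of configurations indexed by a small ball in $\R^D$, in which $\lambda$ and $-\lambda$ give distinct configurations for $\lambda\ne0$. For each of the $M'-a$ unmarked ranges of the whole schedule, subtract its value at $-\lambda$ from its value at $\lambda$. This defines a continuous odd map into $\R^{M'-a}$. If $M'-a<D$, Lemma~\ref{lem:bu} gives a zero on a small sphere, and hence two distinct configurations with identical ranges. Therefore $M'\ge D+a=6N-x$.

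\emph{Step 2: every light link misses a half-turn.}
We show that, for at most four samples, $K$ contains an element satisfying (S2). The space $K'=K\cap\{\delta=0\}$ has dimension at least three. So its two subspaces defined by $v=u\beta_1$ and by $w=-\bar u\alpha_1$ are nonzero, and $c$ vanishes on both by \eqref{eq:factor}. We are done if either contains an element with $u\ne0$.

Otherwise, the first contains a nonzero element $(0,0,w,0,z)$. Here $w\ne0$ and $\ip{w}{\beta_k}=z$ for all $k$, so the points $\beta_k$ are collinear. The second subspace shows in the same way that the points $\alpha_k$ are collinear. The numbers $(\alpha_k-\alpha_1)\overline{(\beta_k-\beta_1)}$ then lie on a real line through $0$. Choose $u\ne0$ orthogonal to that line, and put
\[
\xi=\big(u,\ u\beta_1,\ -\bar u\alpha_1,\ 0,\ -\ip{u}{\alpha_1\bar\beta_1}\big).
\]
Then $(L\xi)_k=-\ip{u}{(\alpha_k-\alpha_1)\overline{(\beta_k-\beta_1)}}=0$. So $\xi$ belongs to the first subspace and has $u\ne0$, a contradiction.

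By the last statement of Lemma~\ref{lem:cone}, the link has two poses $g=(r,q,h)$ and $g'=(-r,q',h)$ with identical ranges. The map $g'g^{-1}$ is the half-turn about the vertical axis through $-(q+q')/2$.

\emph{Step 3: $x\le2\chi$.}
Contract each cluster to a vertex and delete the loops. The resulting multigraph $\Gamma$ has $x+1$ vertices, and all its edges are light links. Suppose that $\Gamma$ has a matching cut, and let $U$ be the set of robots on the side that does not contain the leader. The links leaving $U$ are light, and no two of them share a robot.

Fix a half-turn $H$ about a vertical axis of a world frame. We place the robots by choosing poses $G_i$ from $\mathcal O_i$ to that frame. For a crossing link with $i\notin U$ and $j\in U$, take $g$ and $g'$ from Step~2, both mapping $\mathcal O_j$ to $\mathcal O_i$. Choose $G_i$ to carry the axis of $g'g^{-1}$ to the axis of $H$, and put $G_j=G_ig$. Then
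\[
G_i^{-1}G_j=g,\qquad G_i^{-1}HG_j=g'g^{-1}g=g' .
\]
These choices do not conflict, because the crossing links share no robot. Place the remaining robots arbitrarily.

Now replace $G_j$ by $HG_j$ for every $j\in U$. Relative poses within each side are unchanged. On each crossing link, $g$ is replaced by $g'$, which preserves its ranges. The robots of $U$ have moved relative to the leader, and no range has changed. This contradicts the localizing property.

So $\Gamma$ has no matching cut, and by Lemma~\ref{lem:fp} it has at least $3x/2$ edges. At least $N-x$ further links lie inside the clusters. Hence $N+\chi\ge N+x/2$, as required.

\subsection{Proof of Theorem~\ref{th:swarm}}\label{app:swarm}

(a) Every tree link joins depths of opposite parity, so its robots perform a helical maneuver and Theorem~\ref{th:outlier} applies. A follower's pose relative to the leader is a composition of at most $N$ link poses. Composition is Lipschitz on bounded sets, which gives the error bound. The case $\varepsilon=0$ shows that the schedule is localizing.

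(b) Take a localizing schedule with $M$ ranges, of which $k_e$ are on link $e$. Delete $\min\{k_e,2s_e\}$ ranges from each link. If two distinct configurations agreed on all remaining ranges, the splitting argument of Appendix~\ref{app:outlier}, applied on each link, would give readings consistent with both. So the reduced schedule is localizing without outliers. Let it have $M'$ ranges, on a set $\mathcal E'$ of $N+\chi$ links. Each of these links lost exactly $2s_e$ ranges, so Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:total}
\begin{aligned}
M&\ge M'+2\sum_{e\in\mathcal E'}s_e\\
&\ge6N-\min\{N,2\chi\}+2\sum_{e\in\mathcal E'}s_e .
\end{aligned}
\end{equation}
Choose a spanning tree $T'\subseteq\mathcal E'$ that contains a maximal forest of the links of $\mathcal E'$ with $s_e=0$. Of the $\chi$ links in $\mathcal E'\setminus T'$, at most $\chi_0$ have $s_e=0$. Since $6N+2\sum_{e\in T'}s_e\ge M^*$, we obtain
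\[
M\ge M^*-\min\{N,2\chi\}+2\max\{\chi-\chi_0,0\}.
\]
The right side is at least $M^*-N$ and at least $M^*-2\chi_0$, which proves (b).

(c) If all $s_e\ge2$, then \eqref{eq:total} gives
\[
M\ge\sum_{e\in T'}(6+2s_e)-2\chi+4\chi\ge M^*+2\chi .
\]
Equality $M=M^*$ forces $\chi=0$, so $\mathcal E'=T'$, and it forces this tree to be minimizing. It also forces equality in the first line of \eqref{eq:total}, so no link outside $\mathcal E'$ carries a range.

\end{document}
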